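# The Price of Peak Pricing: Approximation Thresholds for Constrained Vector Placement, Assuming P ≠ NP

Claude

*Autonomous unpublished manuscript*

## Abstract

An enterprise that spreads its services over several clouds is often billed by each cloud for peak load. Aiyar, Gupta, Rajaraman, Shen, Sun and Sundaram model this as VITA(max): assign $n$ nonnegative $d$-dimensional vectors to buckets, subject to assignment constraints, so as to minimize the weighted sum of the buckets' largest coordinates. They state that its approximability is $\Theta(\log n)$, as for Set Cover.

We show that, unless P = NP, the problem is strictly harder than Set Cover, and we determine its threshold including the leading constant. When $d$ is part of the input, a deterministic polynomial-time algorithm achieves ratio $(1+o(1))\ln d\,\ln\ln d$. For every constant $\eta>0$, ratio $(1-\eta)\ln d\,\ln\ln d$ is NP-hard, even for 0/1 vectors, unit weights and $n\le d$.

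We also settle the constrained problem in which max is replaced by an arbitrary monotone norm given by an evaluation oracle. Unless P = NP, the best ratio achievable in deterministic polynomial time is $(\frac14\pm o(1))\ln^2 n$.

**Keywords and phrases** Approximation algorithm, Hardness of approximation, Vector assignment, Set cover, Monotone norms

## 1 Introduction

Clouds are elastic, so a customer placing a workload is limited mainly by the bill. Providers must provision for peaks and therefore tend to charge for them. This gives the customer a reason to colocate services whose peaks fall at different hours or on different resources. Affinity, latency and regulation, meanwhile, limit where each service may run.

The customer thus has two decisions to make. Choosing which clouds to pay for is a covering problem. Choosing which services share a cloud is a packing problem. This paper determines how the two difficulties combine.

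### 1.1 Motivation and Model

**Scenario 1. Peak pricing.** Each service has a demand for every resource in every time period. Each cloud charges its own rate for the largest total demand it sees. How should the services be placed?

**Scenario 2. General contracts.** A contract may combine several peaks, average the busiest hours, or charge for the worst of many demand scenarios. Such bills are monotone norms of the load. How well can a customer do if she can only ask for a quote on any given load?

Both scenarios fit the VITA(F) (Vectors-In-Total Assignment) framework of Aiyar et al. [1]. The input has vectors $V_1,\dots,V_n\in\mathbb Q_{\ge0}^d$, buckets $1,\dots,m$ with weights $w_j\ge0$, and a nonempty set of permitted buckets for each vector. Write $V(S)=\sum_{i\in S}V_i$. We seek a partition $(B_1,\dots,B_m)$ of the vectors that respects the permissions and minimizes

$$\sum_j w_j\,F(V(B_j)).$$

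The minimum is denoted OPT. As in [1], the problem is *unconstrained* if every bucket is permitted for every vector, and *constrained* in general. It is *bounded* if $d$ is a constant, and *unbounded* in general.

Scenario 1 is VITA(max), where $F=\|\cdot\|_\infty$. In Scenario 2, $F$ is a *monotone norm*, meaning a norm with $F(y)\le F(z)$ whenever $0\le y\le z$. It is given by an oracle that evaluates $F$ at rational points to any requested precision. For any norm the unconstrained problem is solved by using only the cheapest bucket, so we study the constrained problem.

### 1.2 Our results

Throughout, $\eta>0$ is an arbitrarily small constant.

- **VITA(max), constrained and unbounded.** For $d\ge2$ we give a deterministic algorithm with ratio $(1+\ln\min\{n,d\})(\ln\ln d+4)$ (Theorem 3). Our main result is that ratio $(1-\eta)\ln d\ln\ln d$ is NP-hard (Theorem 7).
- **VITA(max), constrained and bounded.** For constant $d$, ratio $(1+\eta)(1+\ln d)$ is achievable (Corollary 4). The extra $\ln\ln d$ factor therefore arises only when the dimension is part of the input.
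- **VITA(F) for a monotone norm given by an oracle, constrained and unbounded.** We give a deterministic $(\frac14+o(1))\ln^2 n$ approximation (Theorem 9). Unless P = NP, no deterministic polynomial-time algorithm achieves $(\frac14-\eta)\ln^2n$ (Theorem 10).
- **The other nonlinear operators of [1].** Elementary reductions show that their constrained versions admit no finite ratio unless P = NP (Proposition 11).

These results correct the picture in [1]. Lemma 13 and Corollary 14 of that paper assert an $O(\log n)$ approximation for constrained VITA(max) by repeated randomized rounding. That argument controls the expected load in each coordinate, whereas the objective involves the maximum over coordinates. By our Corollary 8, no randomized polynomial-time algorithm has the asserted guarantee unless NP ⊆ BPP.

### 1.3 Related Work

The previous lower bound for VITA(max) is the reduction from Set Cover in [1]. The threshold for Set Cover is $\ln n$ [5, 15, 9], and the matching NP-hardness is due to Moshkovitz [16] and Dinur and Steurer [8].

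A logarithmic ratio persists in broad generalizations of Set Cover. Svitkina and Tardos [22] obtain it for monotone submodular bucket costs. Deng, Li and Rabani [7] obtain it when each bucket's cost is a monotone norm that is symmetric in the job sizes, and Kesselheim et al. [14] study online versions. The peak of a sum of vectors belongs to neither class. Our results show that, unless NP ⊆ BPP, the logarithmic ratio does not extend to it.

Vector scheduling [4] minimizes the largest peak over the buckets. Its connection with hypergraph coloring underlies the hardness results of Guruswami and Lee [13] and Sandeep [20], the latter reaching $(\log d)^{1-\eta}$ unless NP has randomized quasi-polynomial algorithms. Our Lemma 6 is a coloring statement of this kind. We need a gap nearly equal to the number of colors, soundness against many extra colors, and a polynomial-time reduction, so we prove it directly from Label Cover.

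Ayyadevara, Bansal and Prabhu [2] place set cover instances of several scales on shared machines, to prove hardness of makespan minimization under symmetric norms. Our Lemma 5 also shares buckets among scales. In our construction the scales differ in how many buckets a group of vectors can be spread over, and their contributions form a harmonic sum.

Our oracle lower bound hides a random structure from value queries, as in Svitkina and Fleischer [21]. Our algorithms use Chvátal's greedy charging [5], standard level-set rounding, and randomized rounding with pessimistic estimators [19, 18]. To replace $\ln n$ by $\ln d$ we fall back on a trivial $d$-approximation, in the spirit of [3].

Section 2 treats VITA(max), Section 3 monotone norms, and Section 4 the remaining operators. Proofs are in the Appendix.

## 2 VITA(max)

### 2.1 Constrained, Unbounded – $(1+o(1))\ln d\ln\ln d$ approximation

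A vector is *free* if it is zero or is permitted in a bucket of weight zero. Free vectors can be placed at no cost, so our algorithms assume there are none. Given profits $p_i>0$, write $p(S)=\sum_{i\in S}p_i$. The *price* of placing a nonempty set $S$ in bucket $j$ is $w_jF(V(S))/p(S)$.

**Algorithm 1** Greedy placement

1. Let $R$ be the set of all vectors.
2. While $R\neq\emptyset$:
   - Let $R_j$ be the members of $R$ permitted in bucket $j$.
   - Generate candidate pairs $(j,S)$ with $\emptyset\ne S\subseteq R_j$.
   - For a candidate of least price, add $S$ to bucket $j$ and remove it from $R$.

By the triangle inequality, the final cost is at most the sum of $w_jF(V(S))$ over the steps.

For VITA(max), let $p_i$ be the least value of $w_j\|V_i\|_\infty$ over the buckets $j$ permitted for $i$. The *density* of a nonempty set $S$ is $p(S)/\|V(S)\|_\infty$.

▶ **Lemma 1.** *Suppose that the candidates for each bucket $j$ with $R_j\neq\emptyset$ include all singletons of $R_j$ and a subset of $R_j$ whose density is within a factor $\alpha\ge1$ of the maximum. Then Algorithm 1 has ratio at most $\alpha(1+\ln\min\{n,d\})$.*

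To find a dense subset of $R_j$, we guess its largest entry $b$ and solve the following LP.

$$
\begin{aligned}
\max\ &\sum_{i\in R_j} p_ix_i &&\textbf{density-LP}\\
\text{s.t. }&\sum_{i\in R_j} x_iV_i(k)\le b &&\forall k\\
&0\le x_i\le1 &&\forall i\\
&x_i=0 &&\text{if }\|V_i\|_\infty>b
\end{aligned}
$$

Large values of $x_i$ are rounded by thresholds, and small values are scaled up and rounded independently. Let $\kappa=\lceil\log_2d\rceil$.

**Algorithm 2** Dense subset

1. For each $b\in\{\|V_i\|_\infty: i\in R_j\}$:
   - Solve density-LP.
   - Record the nonempty level sets $S_\theta=\{i:x_i\ge\theta\}$ for $\theta>0$.
   - Record the set obtained from $y_i=\min\{1,\kappa x_i\}$ by the deterministic rounding in the proof of Lemma 2.
2. Return the densest recorded set.

▶ **Lemma 2.** *For $d\ge2$, Algorithm 2 runs in polynomial time and approximates the maximum density within $\ln\kappa+3\le\ln\ln d+4$.*

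The two lemmas give the following.

▶ **Theorem 3.** *For $d\ge2$, Constrained, Unbounded VITA(max) has a deterministic polynomial-time algorithm with ratio $(1+\ln\min\{n,d\})(\ln\ln d+4)$.*

### 2.2 Constrained, Bounded – $(1+\eta)(1+\ln d)$ approximation

▶ **Corollary 4.** *For constants $d$ and $\eta>0$, Constrained VITA(max) has a polynomial-time algorithm with ratio $(1+\eta)(1+\ln d)$.*

### 2.3 Constrained, Unbounded – NP-hard within $(1-\eta)\ln d\ln\ln d$

We use two known hardness results. For a set system $(E,\mathcal C)$, let $\tau$ be the least number of sets of $\mathcal C$ that cover $E$.

**Fact A** (Set Cover [16, 8]; the size of the universe is made explicit in [6]). For every constant $\varepsilon>0$, a polynomial-time reduction maps a 3SAT formula of size $N$ to a set system with $|E|\ge N$ and an integer $K$. If the formula is satisfiable then $\tau\le K$. Otherwise $\tau>(1-\varepsilon)K\ln|E|$.

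A *Label Cover* instance is a bipartite graph with sides $U,U'$ and no isolated vertices, together with alphabets $\Sigma,\Sigma'$ and a map $\pi_e:\Sigma\to\Sigma'$ for each edge. A labeling $\sigma$ satisfies $e=(u,v)$ if $\pi_e(\sigma(u))=\sigma(v)$. The *value* is the largest fraction of edges that a labeling satisfies.

**Fact B** (Label Cover).

1. ([17], as stated in [6, Theorem 2.3].) For $\delta_0\ge1/\mathrm{polylog}\,N$, 3SAT of size $N$ reduces to Label Cover of size $N^{1+o(1)}$, with degrees $\mathrm{poly}(1/\delta_0)$ and alphabets of size $\exp(\mathrm{poly}(1/\delta_0))$. The value is $1$ for satisfiable formulas and at most $\delta_0$ otherwise. The running time is polynomial in the size and the alphabet size.
2. ([8, Corollary 1.3].) The $k$-fold parallel repetition of an instance of value at most $\delta_0$ has value at most $(4\delta_0)^{k/4}$.

**Gadgets.** Fix $0<\varepsilon<1/2$ and positive integers $s$, $T$ and $t\ge2$. A *gadget* is a hypergraph in which every singleton is a hyperedge. The *load* of a vertex set $A$ is $\max_h|A\cap h|$, taken over hyperedges $h$. If each vertex is viewed as its 0/1 incidence vector, with one coordinate per hyperedge, the load is $\|V(A)\|_\infty$. A gadget is

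- *$D$-splittable* if its vertices can be partitioned into at most $D$ parts, each of load at most $(1+\varepsilon)s$;
- *$D$-rigid* if, in every partition of its vertices into any number of parts, either some part has load at least $Ds$ or the loads sum to at least $TDs$.

**The composed instance.** Let $\mathcal D=\{\lfloor(1+\varepsilon)^i\rfloor:i\ge0\}\cap[2,t]$ be the set of *scales*. Given a set system $(E,\mathcal C)$ and a gadget $\Gamma_D$ for each $D\in\mathcal D$, build a VITA(max) instance as follows.

1. Create a unit-weight bucket $(r,C)$ for each $r\in[t]$ and $C\in\mathcal C$.
2. For each scale $D$, fix $\lfloor t/D\rfloor$ disjoint *blocks* $Q\subseteq[t]$ of size $D$.
3. For each scale $D$, each of its blocks $Q$, and each $e\in E$, create a copy of $\Gamma_D$ with its own vectors and its own coordinates. Permit these vectors exactly in the buckets $(r,C)$ with $r\in Q$ and $e\in C$.

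Splittable gadgets let $t\tau$ buckets of load about $s$ serve all scales at once. Rigid gadgets force about $t\tau/D$ buckets to have load at least $Ds$, for every $D$. Summing over $D$ gives a factor $\ln t$, which multiplies the Set Cover gap.

▶ **Lemma 5.** *The composed instance has the following properties.*

*(a) If every $\Gamma_D$ is $D$-splittable, then $\mathrm{OPT}\le(1+\varepsilon)st\tau$.*

*(b) If every $\Gamma_D$ is $D$-rigid and $T\ge(1+\ln|E|)(\ln t)/\varepsilon$, then $\mathrm{OPT}\ge st\tau\,(\ln t-3)/(1+\varepsilon)^2$.*

Next we show that splittable gadgets are hard to tell from rigid ones, at scales almost as large as the logarithm of the instance size.

▶ **Lemma 6.** *For every $0<\varepsilon<1/2$ there is a constant $c\ge1$ such that the following holds for every constant $c'$ and all sufficiently large $N$. Let*
$$\ln N\le L\le c'\ln N,\qquad s=\lceil L^{\varepsilon/2}\rceil,\qquad T=\lceil L^3\rceil,\qquad 2\le D\le L^{1-\varepsilon},$$
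*with $D$ an integer. From a 3SAT formula of size $N$ one can construct, in polynomial time, a gadget with at most $N^c\exp(o(L))$ hyperedges. It is $D$-splittable if the formula is satisfiable, and $D$-rigid otherwise.*

▶ **Theorem 7.** *Let $\eta>0$. Unless P = NP, no polynomial-time algorithm approximates Constrained, Unbounded VITA(max) within $(1-\eta)\ln d\ln\ln d$ for all large $d$. This holds even for 0/1 vectors, unit weights and $n\le d\le n^2$.*

The proof is a gap reduction with $n\le d$, so it also gives the following.

▶ **Corollary 8.** *Constrained, Unbounded VITA(max) has no polynomial-time $o(\log n\log\log n)$ approximation unless P = NP, and no randomized one unless NP ⊆ BPP.*

## 3 VITA(F) for monotone norms F

### 3.1 Constrained, Unbounded – $(\frac14+o(1))\ln^2n$ approximation

For a general norm we use only level sets. Run Algorithm 1 with unit profits and the following candidates.

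**Algorithm 3** Candidates for a monotone norm

For each bucket $j$ and each $k\in\{1,\dots,|R_j|\}$:

1. Minimize $F(\sum_ix_iV_i)$ over $x\in[0,1]^{R_j}$ with $\sum_ix_i=k$, to within a factor $1+1/n$.
2. Sort $R_j$ by decreasing $x_i$, and make every nonempty prefix a candidate for bucket $j$.

An optimal bucket loses one logarithm to the greedy order and another to the level sets. Averaged over the optimal buckets, these two logarithms sum to at most about $\ln n$. This is the source of the constant $\frac14$.

▶ **Theorem 9.** *For a monotone norm $F$ given by an evaluation oracle, Constrained, Unbounded VITA(F) has a deterministic polynomial-time algorithm with ratio $(\frac14+o(1))\ln^2n$.*

### 3.2 Constrained, Unbounded – hard within $(\frac14-\eta)\ln^2n$

With an oracle the hyperedges need not be listed, so Lemma 5 can be used with polynomially large scales.

▶ **Theorem 10.** *Let $\eta>0$. Unless P = NP, no deterministic polynomial-time algorithm with evaluation access to a monotone norm $F$ approximates Constrained, Unbounded VITA(F) within $(\frac14-\eta)\ln^2n$ for all large $n$. This holds even when all weights are $1$ and the vectors are the standard basis of $\mathbb R^n$.*

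## 4 VITA(min), VITA(max − min) and VITA(2nd max)

The following observation shows that, unless P = NP, max is the only one of the four nonlinear operators in [1] with a finite threshold under constraints. It also shows that the logarithmic guarantees stated there for constrained max − min and 2nd max would imply NP ⊆ BPP.

▶ **Proposition 11.** *For Constrained VITA(min), VITA(max − min) and VITA(2nd max), it is NP-hard to decide whether $\mathrm{OPT}=0$, even with $d=2$ and unit weights.*

## 5 Conclusion and Future work

Assuming P ≠ NP, constrained placement in unbounded dimension has threshold $\ln d\ln\ln d$ under peak pricing. For monotone norms given by an oracle, its deterministic threshold is $\frac14\ln^2n$. Both upper bounds come from one greedy scheme, and both lower bounds from one composition of Set Cover across scales.

Theorem 10 uses the oracle, and we do not know whether the same bound holds for an explicitly described family of norms. The optimal ratio for each small fixed dimension and the optimal online ratio also remain open.

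## A Proofs

**Proof of Lemma 1.** Let $(B_j^*)$ be an optimal solution and let $M=\min\{n,d\}$. Since the vectors are nonnegative, $\sum_{i\in B_j^*}\|V_i\|_\infty$ is at most $n\|V(B_j^*)\|_\infty$. It is also at most $\|V(B_j^*)\|_1\le d\|V(B_j^*)\|_\infty$. Hence $p([n])\le M\cdot\mathrm{OPT}$.

At any step, the sets $B_j^*\cap R$ partition $R$ and have total cost at most OPT. One of them therefore has price at most $\mathrm{OPT}/p(R)$. Also, a singleton in its cheapest bucket has price $1$. So the chosen set $S$ has price at most $\min\{1,\alpha\,\mathrm{OPT}/p(R)\}$, and its cost is at most

$$\int_{p(R)-p(S)}^{p(R)}\min\{1,\alpha\,\mathrm{OPT}/z\}\,dz.$$

The intervals of different steps do not overlap, and all lie in $[0,\alpha M\cdot\mathrm{OPT}]$. The integral over that whole interval is $\alpha(1+\ln M)\mathrm{OPT}$. ◀

**Proof of Lemma 2.** Let $S^*$ have the maximum density $\rho^*$, and let $\rho$ be the density of the returned set. Consider the iteration with $b=\max_{i\in S^*}\|V_i\|_\infty$. Discard the vectors with $\|V_i\|_\infty>b$ and rescale so that $b=1$. Then $\|V(S^*)\|_\infty\ge1$, so $\mathbf 1_{S^*}/\|V(S^*)\|_\infty$ is feasible for density-LP. Thus $p\cdot x\ge\rho^*$.

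*Level sets.* We have $\theta V(S_\theta)\le\sum_ix_iV_i$ coordinatewise. So $\|V(S_\theta)\|_\infty\le1/\theta$, and $p(S_\theta)\le\rho/\theta$. Since $x_i-y_i/\kappa=\max\{0,x_i-1/\kappa\}$,

$$p\cdot x-\frac{p\cdot y}{\kappa}=\int_{1/\kappa}^1p(S_\theta)\,d\theta\le\rho\ln\kappa. \tag{1}$$

*Rounding $y$.* Put $\lambda=p\cdot y/(3\kappa)>0$. For $z$ with entries in $[0,1]$, define

$$\Phi(z)=\sum_{k=1}^d\prod_i\bigl(1+z_iV_i(k)\bigr),\qquad G(z)=p\cdot z-\lambda\log_2\Phi(z).$$

Each coordinate of $\sum_iy_iV_i$ is at most $\kappa$. So $\Phi(y)\le d\exp(\kappa)$ and $\log_2\Phi(y)<2.5\kappa$, which gives $G(y)>p\cdot y/6$.

The function $\Phi$ is positive and affine in each variable, so $G$ is convex in each variable. Starting from $y$, move the variables one at a time to whichever of $0$ and $1$ gives the larger value of $G$. This never decreases $G$. If logarithms are computed to additive error $1/(10n)$, the total loss is at most $\lambda/5<p\cdot y/6$. We therefore reach, in polynomial time, a set $S$ with $G(\mathbf 1_S)>0$. This is the set that Algorithm 2 records.

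Since $1+v\ge2^v$ on $[0,1]$, we have $\log_2\Phi(\mathbf 1_S)\ge\|V(S)\|_\infty$. So $S$ is nonempty and has density greater than $\lambda$. Hence $p\cdot y/\kappa\le3\rho$. Adding this to (1) gives $\rho^*\le(\ln\kappa+3)\rho$. Finally, $\ln\kappa\le\ln\ln d+1$ for all integers $d\ge2$. ◀

**Proof of Corollary 4.** For constant $d$, the $d$-dimensional knapsack problem has a polynomial-time approximation scheme [10]. Run it on $R_j$ with accuracy $1-\varepsilon$ and the same capacity in every dimension. Try the capacities $(1+\varepsilon)^k\min_{i\in R_j}\|V_i\|_\infty$ for $k=0,1,\dots$, until one exceeds $\|V(R_j)\|_\infty$. There are polynomially many.

If $S^*$ is a densest set, one of these capacities lies between $\|V(S^*)\|_\infty$ and $(1+\varepsilon)\|V(S^*)\|_\infty$. Lemma 1 therefore applies with $\alpha=(1+\varepsilon)/(1-\varepsilon)$. ◀

**Proof of Lemma 5.** (a) Fix a cover of size $\tau$, and for each element $e$ choose a set $C_e\ni e$ in it. Split the copy of $\Gamma_D$ belonging to $(D,Q,e)$, and put its parts in distinct buckets $(r,C_e)$ with $r\in Q$. Different copies use different coordinates, so every bucket has load at most $(1+\varepsilon)s$. At most $t\tau$ buckets are used.

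(b) Fix an assignment. Let $y_{r,C}$ be the peak load of bucket $(r,C)$, and let $Y$ be the total cost. Let $H(q)$ be the number of buckets with load at least $qs$.

Fix a scale $D$ and one of its blocks $Q$. Call a bucket $(r,C)$ with $r\in Q$ *heavy* if $y_{r,C}\ge Ds$. Let $E'$ consist of the elements that lie in no set of a heavy bucket. For $e\in E'$, the assignment partitions the copy $(D,Q,e)$ into parts of load less than $Ds$. Rigidity then gives

$$\sum_{C\ni e}\ \sum_{r\in Q}y_{r,C}\ge TDs.$$

So the weights $\sum_{r\in Q}y_{r,C}/(TDs)$ on the sets $C$ form a fractional cover of $E'$. A fractional cover of total weight $z$ yields a cover by at most $(1+\ln|E|)z$ sets [15]. Adding the sets of the heavy buckets covers all of $E$. By the assumption on $T$,

$$\tau\le\#\{\text{heavy buckets of }Q\}+\frac{\varepsilon}{Ds\ln t}\sum_{r\in Q}\sum_Cy_{r,C}.$$

The blocks of scale $D$ are disjoint, so summing over them gives

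$$H(D)\ge\lfloor t/D\rfloor\,\tau-\frac{\varepsilon Y}{Ds\ln t}. \tag{2}$$

We claim that for every integer $2\le q\le t$,

$$H(q)\ge\Bigl(\frac{t}{(1+\varepsilon)q}-1\Bigr)\tau-\frac{\varepsilon Y}{qs\ln t}. \tag{3}$$

If $(1+\varepsilon)q>t$, the right side is negative. Otherwise take the least power of $1+\varepsilon$ that is at least $q$, and round it down. This gives a scale $D$ with $q\le D\le(1+\varepsilon)q$. Then (3) follows from (2) and $H(q)\ge H(D)$.

Now $Y/s\ge\sum_{q=2}^tH(q)$, and $\ln t-1\le\sum_{q=2}^t1/q\le\ln t$. Summing (3) therefore yields

$$\frac Ys\ge t\tau\Bigl(\frac{\ln t-1}{1+\varepsilon}-1\Bigr)-\frac{\varepsilon Y}{s}.$$

Rearranging gives $Y\ge st\tau(\ln t-2-\varepsilon)/(1+\varepsilon)^2$. ◀

**Proof of Lemma 6.** Put $\gamma=\varepsilon/4$. Apply Fact B(1) with $\delta_0=(\ln N)^{-\gamma'}$, where the constant $\gamma'>0$ is small enough that the alphabets have size at most $\exp((\ln N)^{\gamma/2})$. Then apply Fact B(2) with a sufficiently large constant $k$. Repetition raises the size, degrees and alphabet sizes to at most their $k$-th powers, and it preserves value $1$. For large $N$ we obtain a Label Cover instance with:

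- size at most $N^c$, where $c$ depends only on $\varepsilon$;
- degrees and alphabet sizes at most $\exp(L^\gamma)$;
- value $1$ if the formula is satisfiable, and at most $\delta=(\ln N)^{-11}$ otherwise.

*Construction.* Let $\ell=\lceil2L^\gamma\rceil$, and identify $\Sigma'$ with a subset of $\{0,1\}^\ell$. Let $\Omega=\mathbb Z_D^{\ell+1}$. For $x=(\xi_0,\dots,\xi_\ell)\in\Omega$ and $b\in\Sigma'$, write

$$x(b)=\xi_0+\sum_{k=1}^{\ell}\xi_kb_k\in\mathbb Z_D.$$

For $b\ne b'$ and uniform $x$, the pair $(x(b),x(b'))$ is uniform on $\mathbb Z_D^2$. Indeed, the difference has a coefficient $\pm1$ on some $\xi_k$ with $k\ge1$, and it does not involve $\xi_0$.

The vertex set of the gadget is $U'\times\Omega$. Consider a sequence $(e_1,x_1),\dots,(e_{Ds},x_{Ds})$ in which $x_i\in\Omega$ and the edges $e_i=(u,v_i)$ share an endpoint $u\in U$. Call it *balanced* if

$$\#\{i:\ x_i(\pi_{e_i}(a))=z\}\le(1+\varepsilon)s\qquad\text{for all }a\in\Sigma,\ z\in\mathbb Z_D.$$

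Each balanced sequence contributes the hyperedge $\{(v_i,x_i):1\le i\le Ds\}$. All singletons are hyperedges as well.

For a given $u$, each term of a sequence has $\exp(O(L^\gamma\ln L))$ choices, and $Ds\le2L^{1-\varepsilon/2}$. So the number of sequences at $u$ is at most $\exp(O(L^{1-\varepsilon/4}\ln L))=\exp(o(L))$. This gives the size bound. All sequences can be enumerated and tested in time polynomial in $N$.

*Satisfiable formulas.* Let $\sigma$ satisfy every edge, and put the vertex $(v,x)$ in part $x(\sigma(v))\in\mathbb Z_D$. The balance condition with $a=\sigma(u)$ shows that every hyperedge meets every part in at most $(1+\varepsilon)s$ vertices. The gadget is $D$-splittable.

*Unsatisfiable formulas.* Fix a partition of the vertices. Every nonempty part has load at least $1$. We may therefore assume that there are fewer than $TDs\le L^4$ nonempty parts. We must find a part of load $Ds$.

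For a part $A$, a value $z\in\mathbb Z_D$, a vertex $v\in U'$ and a label $b\in\Sigma'$, define

$$\beta_{A,z}(v,b)=\mathbb E_x\Bigl[\mathbf 1[(v,x)\in A]\,\bigl(\mathbf 1[x(b)=z]-\tfrac1D\bigr)\Bigr],\qquad \varphi_v(b)=\sum_{A,z}\beta_{A,z}(v,b)^2.$$

For fixed $z$, the functions $x\mapsto\mathbf 1[x(b)=z]-1/D$ are orthogonal for distinct $b$, by pairwise independence. Each has squared norm at most $1/D$. Bessel's inequality gives

$$\sum_b\beta_{A,z}(v,b)^2\le\frac1D\Pr_x[(v,x)\in A].$$

Summing over $A$ and $z$ shows that $\sum_b\varphi_v(b)\le1$.

We can thus label each $v\in U'$ at random so that it receives $b$ with probability at least $\varphi_v(b)$. It follows that there is a vertex $u\in U$ with

$$\mathbb E_{e=(u,v)}\bigl[\varphi_v(\pi_e(a))\bigr]\le\delta\qquad\text{for all }a\in\Sigma, \tag{4}$$

where $e$ is a uniform edge at $u$. Otherwise we could give every $u$ a label violating (4), and satisfy more than a $\delta$ fraction of the edges in expectation.

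Fix this $u$. Draw a uniform edge $e=(u,v)$ and an independent uniform $x\in\Omega$. Some part $A$ has $\mu=\Pr[(v,x)\in A]\ge L^{-4}$. For all $a$ and $z$, Cauchy–Schwarz and (4) give

$$\Pr\bigl[x(\pi_e(a))=z\ \big|\ (v,x)\in A\bigr]=\frac1D+\frac{\mathbb E_e[\beta_{A,z}(v,\pi_e(a))]}{\mu}\le\frac1D+L^4\sqrt\delta\le\frac{1+\varepsilon/2}{D}.$$

The last step uses $L^4\sqrt\delta=O(L^{-3/2})$ and $D\le L$.

Now draw $Ds$ independent pairs $(e_i,x_i)$ from the distribution conditioned on $(v,x)\in A$. Each count in the balance condition has mean at most $(1+\varepsilon/2)s$. By a Chernoff bound and a union bound, the sequence fails to be balanced with probability at most

$$|\Sigma|\,D\exp(-\varepsilon^2s/18)\le L\exp\bigl(L^{\varepsilon/4}-\varepsilon^2L^{\varepsilon/2}/18\bigr)=o(1).$$

A single draw produces any given vertex $(v,x)$ with probability at most $L^4/|\Omega|\le L^42^{-\ell}$. So two draws produce the same vertex with probability at most $(Ds)^2L^42^{-\ell}=o(1)$.

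Hence some balanced sequence has $Ds$ distinct vertices, all in $A$. The load of $A$ is at least $Ds$, and the gadget is $D$-rigid. ◀

**Proof of Theorem 7.** Fix a small $\varepsilon>0$ and let $c$ be the constant of Lemma 6. Given a formula of size $N$, pad a copy of it to size at least $N^{c/\varepsilon}$ and apply Fact A to that copy. Then $N^{c/\varepsilon}\le|E|\le N^{O(1)}$. Set

$$L=\ln|E|,\qquad t=\lfloor L^{1-\varepsilon}\rfloor,\qquad s=\lceil L^{\varepsilon/2}\rceil,\qquad T=\lceil L^3\rceil.$$

For large $N$, this $T$ meets the requirement of Lemma 5(b). Apply Lemma 6 to the original formula at each scale $D\in\mathcal D$, and form the composed instance. The construction takes polynomial time and has 0/1 vectors and unit weights.

There are between $|E|$ and $t^2|E|$ gadget copies, and every vector has its own singleton coordinate. Therefore

$$|E|\le n\le d\le t^2|E|\,N^c\exp(o(L))\le|E|^{1+2\varepsilon}\le n^2.$$

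In particular, $\ln d\ln\ln d\le(1+3\varepsilon)L\ln L$ for large $N$.

If the formula is satisfiable, Lemma 5(a) gives $\mathrm{OPT}\le(1+\varepsilon)stK$. If it is not, Lemma 5(b) gives

$$\mathrm{OPT}>stK\cdot\frac{(1-\varepsilon)L(\ln t-3)}{(1+\varepsilon)^2}.$$

The ratio of these two bounds is $(1-O(\varepsilon))L\ln L$. For small enough $\varepsilon$ it exceeds $(1-\eta)\ln d\ln\ln d$, so an algorithm with that ratio would decide 3SAT. ◀

**Proof of Theorem 9.** Each minimization in Algorithm 3 is a convex program. By monotonicity its value is at least $\min_iF(V_i)/n>0$. The ellipsoid method therefore reaches the required relative accuracy in polynomial time using the evaluation oracle [12, Chapter 4]. Prices can be compared to within a factor $1+1/n$. This affects only the $o(1)$ term, and we ignore it.

Let $\Lambda=1+\ln n$. For each nonempty optimal bucket $B_j^*$, put

$$c_j=w_jF(V(B_j^*)),\qquad g_j=c_j/\mathrm{OPT},\qquad n_j=|B_j^*|.$$

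Consider one step. Let $r=|R|$ and $r_j=|B_j^*\cap R|$, and write the chosen price as $(1+1/n)\pi$.

Fix $j$ with $r_j\ge1$. Let $x_1\ge x_2\ge\cdots$ be the entries of the solution computed for bucket $j$ and $k=r_j$. The indicator of $B_j^*\cap R$ is feasible for that program, so $w_jF(\sum_ix_iV_i)\le(1+1/n)c_j$. By monotonicity, a prefix of length $q$ with $x_q>0$ has price at most $(1+1/n)c_j/(qx_q)$. Hence $\pi\le c_j/a$, where $a=\max_qqx_q$.

We have $a\le r_j\le r$ and $x_q\le\min\{1,a/q\}$. Summing over $q$ gives both $r_j\le a\Lambda$ and

$$r_j\le\int_0^r\min\{1,a/z\}\,dz=a\Bigl(1+\ln\frac ra\Bigr)\le a\Bigl(1+\ln\frac{\Lambda r}{r_j}\Bigr).$$

Consequently

$$\pi r_j\le\Lambda c_j\qquad\text{and}\qquad\pi r_j\le c_j\Bigl(1+\ln\frac{\Lambda r}{r_j}\Bigr). \tag{5}$$

Summing the first inequality over $j$ gives $\pi r\le\Lambda\,\mathrm{OPT}$. If $r/r_j>\Lambda/g_j$, this implies $\pi r_j\le c_j$. If $r/r_j\le\Lambda/g_j$, we use the second inequality of (5). In both cases,

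$$\pi\le\frac{c_j}{r_j}\,\ln\frac{\mathrm e\Lambda^2}{g_j}. \tag{6}$$

Charge each vector the value of $\pi$ at the step that places it. The $k$-th last vector of $B_j^*$ to be placed is placed when $r_j\ge k$. By (6) and the inequality $uv\le(u+v)^2/4$, the total charge to $B_j^*$ is at most

$$c_j\ln\frac{\mathrm e\Lambda^2}{g_j}\cdot\ln(\mathrm e\,n_j)\le\frac{c_j}{4}\ln^2\frac{\mathrm e^2\Lambda^2n_j}{g_j}.$$

The function $\ln^2$ is concave on $[\mathrm e,\infty)$, and we have $\sum_jg_j=1$ and $\sum_jn_j=n$. By Jensen's inequality, the algorithm's cost is at most

$$\Bigl(1+\frac1n\Bigr)\frac{\mathrm{OPT}}4\,\ln^2(\mathrm e^2\Lambda^2n)=\Bigl(\frac14+o(1)\Bigr)\ln^2n\cdot\mathrm{OPT}.\qquad ◀$$

**Proof of Theorem 10.** Suppose such an algorithm exists, and fix $\varepsilon$ small in terms of $\eta$. Given a formula, apply Fact A and set

$$L=\ln|E|,\qquad t=|E|,\qquad s=\lceil L^2\rceil,\qquad T=\lceil L^3\rceil.$$

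For large formulas, this $T$ meets the requirement of Lemma 5(b).

*Two families of gadgets.* Let $\Gamma_D^0$ have $TDs$ vertices, with all singletons and all $Ds$-element subsets as hyperedges. The load of $A$ is $\min\{|A|,Ds\}$, so $\Gamma_D^0$ is $D$-rigid.

Let $\chi$ color the vertices of each $\Gamma_D^0$ with $D$ colors. Obtain $\Gamma_D^\chi$ by deleting every hyperedge that has more than $(1+\varepsilon)s$ vertices of one color. The color classes show that $\Gamma_D^\chi$ is $D$-splittable.

*The norms.* The instances composed from $(\Gamma_D^0)$ and from $(\Gamma_D^\chi)$ have the same vertices, buckets and permissions. The number of vertices satisfies

$$|E|\le n\le|E|\sum_{D\in\mathcal D}\frac tD\,TDs=|E|^{2+o(1)}.$$

Represent the vertices by the standard basis of $\mathbb R^n$. Define $F_0(z)=\max_h\sum_{i\in h}|z_i|$, where $h$ ranges over the hyperedges of all copies of the $\Gamma_D^0$. Define $F_\chi$ in the same way from the $\Gamma_D^\chi$. Both are monotone norms, because all singletons are hyperedges. Under them, every assignment has the same cost as in the corresponding composed instance.

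The norm $F_0$ can be evaluated exactly in polynomial time, by summing the $Ds$ largest absolute entries in each copy and taking the maximum.

*Simulation.* Run the algorithm with $F_0$, and let $Y$ be the cost of its output. Let $Z$ consist of its queries and the load vectors of its output. The size of $Z$ is polynomial in $|E|$.

For each $z\in Z$, fix a hyperedge attaining $F_0(z)$. If $\chi$ is uniformly random, a Chernoff bound shows that this hyperedge is deleted with probability at most $t\exp(-\varepsilon^2s/3)=|E|^{-\omega(1)}$. So some $\chi$ satisfies $F_\chi(z)=F_0(z)$ for all $z\in Z$.

Given $F_\chi$, the algorithm makes the same queries and returns the same assignment, again of cost $Y$. Its ratio is at most $(\frac14-\eta)\ln^2n\le(1-3\eta)L^2$. Lemma 5(b) applied to $F_0$ and Lemma 5(a) applied to $F_\chi$ give

$$st\tau\,\frac{L-3}{(1+\varepsilon)^2}\ \le\ Y\ \le\ (1-3\eta)(1+\varepsilon)L^2\,st\tau.$$

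For a satisfiable formula, $Y/(stK)\le(1-3\eta)(1+\varepsilon)L^2$. For an unsatisfiable formula, $Y/(stK)>(1-\varepsilon)L(L-3)/(1+\varepsilon)^2$. These ranges are disjoint when $\varepsilon$ is small and the formula is large.

The value $Y$ was computed in deterministic polynomial time, and $\chi$ appears only in the analysis. Hence P = NP. ◀

**Proof of Proposition 11.** For $d=2$ the operators min and 2nd max coincide. Reduce from the NP-complete version of SAT in which each clause has only positive or only negative literals [11]. Create a bucket for each variable. Represent a positive clause by $(1,0)$ and a negative clause by $(0,1)$, each permitted in the buckets of its variables. An assignment has cost zero exactly when no bucket receives both kinds of vector. Such an assignment exists exactly when the formula is satisfiable.

For max − min, reduce from Partition [11], with numbers $a_i$ summing to $2B$. Create two buckets, and for each a vector $(0,B)$ permitted only there. Add the vectors $(a_i,0)$, permitted in both. The optimum is zero exactly when the numbers can be split into two sets of sum $B$. ◀
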